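# MIN-MAX THEOREMS AND DUAL ALGORITHMS FOR CONVEX OPTIMIZATION ON CONSTANT-PARITY JUMP SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump system may have holes, so linear duality does not describe its optimization problems. We show that, for finite constant-parity jump systems, parity accounts for the whole duality gap. We first prove a Tutte–Berge formula for the distance between any such system and any box. Consequently, the number of these systems with a given convex hull is bounded in terms of the dimension alone. We then prove a Fenchel-type theorem for the sum of an M-convex function on such a system and a separable-convex function. Its prices have period two and are integral for integral data. Given oracles and one feasible point, optimal dual solutions for both problems can be found in polynomial time. Finally, for integral data, any number of these problems coupled by $k$ bounded integer variables can be solved in fixed-parameter time in $k$. All the results rest on an explicit formula for a subgradient on a parity class.

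**Key words.** jump system, discrete convex function, min-max theorem, Tutte–Berge formula, Fenchel duality

**AMS subject classifications.** 90C10, 90C25, 90C27, 05C70

## 1. Introduction

Jump systems were introduced by Bouchet and Cunningham [3] as a common setting for matroids and graph factors. Base polyhedra, even delta-matroids, and the degree sequences of the subgraphs of a graph all give *constant-parity* jump systems. Murota [17] defined M-convex functions on these systems, and Shioura and Tanaka [22] showed how to minimize them in polynomial time. We study the dual side of the following problems:

- (Dist) finding the $\ell_1$-distance between a box and a constant-parity jump system,
- (SumMin) minimizing the sum of an M-convex function and a separable-convex function on such a system,
- (BlockMin) solving several instances of (SumMin) coupled by $k$ integer variables.

Our aim is to give exact min-max theorems for the first two problems and to use the dual solutions to solve the third. The jump systems in these problems are finite. As in [22], the algorithms are given membership and evaluation oracles and one point of each system.

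### 1.1. Min-Max Formulas for Jump Systems

The convex hull of a jump system is a bisubmodular polyhedron [3], and Fujishige [4] gave a min-max theorem for the distance to such a polyhedron. Lovász [15, Theorem 5.1] showed that the convex hull also determines the distance from a jump system to a box whose sides all have positive length. That theorem underlies the algorithms of [22].

For other boxes, and in particular for single points, the holes of the system matter. Lovász [15] obtained a formula for this case under additional assumptions, which cover Tutte's factor theorem and the matroid intersection theorem. Sebő [20] and Shao and Xu [21] reduce more general coordinate constraints to constraints given by bounds and parities.

In Section 4 we prove a formula for every finite constant-parity jump system and every box (Theorem 4.1). Tutte's number of odd components is replaced by the least number of coordinates of wrong parity among the points of a face. The formula describes all the holes: a system is determined by its convex hull and the residues of its faces modulo 2. At most $2^{4^n}$ systems in dimension $n$ therefore share a convex hull, however large that hull is. Both statements fail without constant parity.

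### 1.2. Duality for Convex Optimization on Jump Systems

Fenchel-type duality is a central result for M-convex functions on base polyhedra [16]. On jump systems it fails already in dimension one. In Section 5 we restore it by allowing two prices for each coordinate, charged for alternate units (Theorem 5.1). We also give an intersection theorem for two M-convex functions (Theorem 5.2).

The closest earlier work is that of Lassota and Ligthart [11] and of Liu [13]. The former proved Jensen's inequality on each coset of $2\mathbb Z^n$ for strongly base-orderable M-convex functions. They used it to solve matching problems with few additional variables. Liu removed the orderability assumption and showed that each point of the domain has an affine support on its coset. Liu obtains this support from up to $3^n-1$ inequalities and notes that the result supplies no efficient separation oracle.

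We show in Section 3 that a support is given by a *central difference* of a suitable value function. It is therefore computable in polynomial time, half-integral for integral data, and $\{0,\pm1\}$-valued for distance functions. With this oracle, (BlockMin) becomes fixed-parameter tractable in $k$ (Theorem 5.3). This extends the result of [11] from matchings to all integer-valued M-convex functions on finite constant-parity jump systems.

Several ideas are borrowed. Convolution with even vectors is used in [13]. The existence of *real* dual solutions in Section 5 can also be derived from [13]. Integral subgradients and Fenchel duality are known for integrally convex functions [18, 19], and together with [13] they suggest another, nonalgorithmic, route to half-integrality. For graph factors, Gabow and Sankowski [5] obtain dual variables from unit perturbations of the degrees. The partition in Section 4 is of Gallai–Edmonds type, as in [15].

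One limitation should be noted. We can *find* optimal dual solutions in polynomial time, but evaluating the dual objective at an *arbitrary* dual solution includes the matroid parity problem (Remark 4.7).

## 2. Preliminaries on Jump Systems

Let $V$ be a nonempty set of $n$ elements. Write $\chi_v$ for the unit vector of $v\in V$, and put $N_1=\{\pm\chi_v\mid v\in V\}$. For $x\in\mathbb Z^V$ and $U\subseteq V$, let
$$x(U)=\sum_{v\in U}x(v),\qquad \|x\|_U=\sum_{v\in U}|x(v)|,\qquad \operatorname{odd}(x)=\{v\mid x(v)\text{ is odd}\}.$$
We write $x\equiv y$ if $x-y\in2\mathbb Z^V$, and call the classes of this relation *parity classes*. For integer vectors $a\le b$, the *box* $[a,b]$ consists of the integer vectors between them. For a finite set $J\subseteq\mathbb Z^V$, let $\Phi(J)$ be the larger of $2$ and the $\ell_\infty$-diameter of $J$.

Let $\operatorname{inc}(x,y)$ be the set of $s\in N_1$ with $\|x+s-y\|_1<\|x-y\|_1$. A nonempty set $J\subseteq\mathbb Z^V$ is a *jump system* if, for all $x,y\in J$ and $s\in\operatorname{inc}(x,y)$, either $x+s\in J$ or $x+s+t\in J$ for some $t\in\operatorname{inc}(x+s,y)$. It has *constant parity* if $x(V)\bmod 2$ is constant on $J$.

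A function $f:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ with nonempty domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is *M-convex* if it has the following property.

**(M-EXC)** For all $x,y\in\operatorname{dom}f$ and $s\in\operatorname{inc}(x,y)$, some $t\in\operatorname{inc}(x+s,y)$ satisfies
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The domain of an M-convex function is a constant-parity jump system. Conversely, the $\{0,+\infty\}$-valued indicator of such a system is M-convex, by a result of Geelen (see [17]).

A *separable-convex* function is a sum $\varphi(x)=\sum_v\varphi_v(x(v))$ of convex functions $\varphi_v:\mathbb Z\to\mathbb R$.

**PROPOSITION 2.1.** *M-convexity is preserved by translation, by the substitution $x\mapsto-x$, by addition of a separable-convex function, and by restriction to a box that meets the domain.*

The last two assertions hold because the two new points in (M-EXC) lie between $x$ and $y$ and have sum $x+y$. We use three further known results.

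**THEOREM 2.2** (Kobayashi, Murota, and Tanaka [10]). *If $f$ and $g$ are M-convex, then so is their convolution $z\mapsto\inf_x\{f(x)+g(z-x)\}$, provided it never equals $-\infty$. In particular, a sum of two constant-parity jump systems is a constant-parity jump system.*

**THEOREM 2.3** ([17, Theorem 3.3]). *A point $x\in\operatorname{dom}f$ minimizes an M-convex function $f$ if and only if $f(x)\le f(x+s+t)$ for all $s,t\in N_1$.*

**THEOREM 2.4** ([22, Theorem 4.10]). *An M-convex function with finite domain $J$ can be minimized in $O(n^4(\log\Phi(J))^2)$ time, given the oracles and a point of $J$.*

Here an oracle call or an arithmetic operation takes unit time.

For an M-convex function $f$ with finite domain $J$ and a separable-convex function $\varphi$, define the *value function*
$$h(z)=\min_{x\in J}\{f(x)+\varphi(x-z)\}\qquad(z\in\mathbb Z^V).\tag{2.1}$$
It is finite everywhere, and each of its values is obtained by one application of Theorem 2.4.

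**LEMMA 2.5.** *For $\varepsilon\in\{0,1\}$, the restriction of $h$ to $E_\varepsilon=\{z\mid z(V)\bmod2=\varepsilon\}$ is M-convex.*

*Proof.* Both $E_0$ and $E_1$ are constant-parity jump systems. Hence the restriction of $w\mapsto\varphi(-w)$ to either set is M-convex. Since $J$ has constant parity, the restriction of $h$ to $E_\varepsilon$ is the convolution of $f$ with one of these two functions. Apply Theorem 2.2. ∎

## 3. Central Differences as Subgradients

Suppose that $f(z+s)$ is finite for all $s\in N_1$. The *central difference* $\nabla f(z)\in\mathbb R^V$ is defined by
$$\nabla f(z)(v)=\tfrac12\{f(z+\chi_v)-f(z-\chi_v)\}.$$
The next theorem says that this one vector supports $f$ on each of the $n$ parity classes adjacent to $z$.

**THEOREM 3.1.** *Let $f$ be M-convex, let $f(z+s)$ be finite for all $s\in N_1$, and put $p=\nabla f(z)$. Then, for every $u\in V$ and every $y\equiv z+\chi_u$,*
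$$f(y)-\langle p,y-z\rangle\ \ge\ \tfrac12\{f(z+\chi_u)+f(z-\chi_u)\}.$$

*Proof.* By translating and subtracting a linear function, we may assume $z=\mathbf0$ and $p=\mathbf0$. Then $f(s)=f(-s)$ for all $s\in N_1$, and we must show $f(y)\ge f(\chi_u)$. By restricting $f$ to a box containing $y$ and $N_1$, we may also assume that its domain is finite.

Let $\mathcal G$ be the family of M-convex functions with finite domain that agree with $f$ on $N_1$. We claim that every $g\in\mathcal G$ satisfies
$$g(s+2t)\ge g(s)\qquad(s,t\in N_1).\tag{3.1}$$
This is clear if $t=-s$ or if $g(s+2t)=+\infty$. Otherwise, apply (M-EXC) to the points $-t$ and $s+2t$ with first step $s$. The difference remaining after this step is $3t$, so the second step must be $t$. Thus
$$g(-t)+g(s+2t)\ge g(s)+g(t).$$
Since $g(-t)=g(t)$ is finite, (3.1) follows.

For $g\in\mathcal G$ and $v\in V$, put
$$g^v(x)=\min\{g(x-2\chi_v),\ g(x),\ g(x+2\chi_v)\}.$$
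This is the convolution of $g$ with the indicator of $\{\mathbf0,\pm2\chi_v\}$, so it is M-convex. By (3.1), it agrees with $g$ on $N_1$. Hence $g^v\in\mathcal G$.

Starting from $f$, apply this operation $|y(v)-\chi_u(v)|/2$ times for each $v$. The resulting function $g\in\mathcal G$ satisfies $f(\chi_u)=g(\chi_u)\le f(y)$. ∎

A value function meets the finiteness hypothesis at every point.

**COROLLARY 3.2.** *Let $h$ be given by (2.1), let $x\in\mathbb Z^V$ and $u\in V$, and put $p=\nabla h(x+\chi_u)$. Then*
$$h(y)\ge h(x)+\langle p,y-x\rangle\qquad(y\equiv x).$$
*The vector $p$ can be computed in $O(n^5(\log\Phi(J))^2)$ time. It is half-integral if $f$ and $\varphi$ are integer-valued.*

*Proof.* Apply Theorem 3.1 at $z=x+\chi_u$ to the restriction of $h$ to the set $E_\varepsilon$ containing $x$. The right-hand side there equals $h(x)+p(u)$, which gives the inequality. Computing $p$ requires $2n$ values of $h$. ∎

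**COROLLARY 3.3.** *Let $f$ be M-convex with finite domain $J$, and let $x\in J$. Within the same time bound one can find $p$ such that $f(y)\ge f(x)+\langle p,y-x\rangle$ for all $y\equiv x$. If $f$ is integer-valued, then $p$ is half-integral.*

*Proof.* Put $M=\max_{s,t\in N_1}\{f(x)-f(x+s+t)\}\ge0$ and $\varphi=M\|\cdot\|_1$. Theorem 2.3 gives $h(x)=f(x)$, and $h\le f$ everywhere. Apply Corollary 3.2. ∎

## 4. A Tutte–Berge Formula for Constant-Parity Jump Systems

Throughout this section, $J$ is a finite constant-parity jump system. We consider the problem
$$\text{(Dist)}\qquad\text{Minimize }\|x-y\|_1\quad\text{subject to }x\in[a,b],\ y\in J.$$

### 4.1. The Formula and an Algorithm

For disjoint $X,Y\subseteq V$, define
$$\rho(X,Y)=\max_{y\in J}\{y(X)-y(Y)\},$$
and let $J(X,Y)$ be the set of points of $J$ attaining this maximum. Thus $\rho$ is the bisubmodular function of the convex hull, and $J(X,Y)$ consists of the points of $J$ on a face. Put $T=\{v\mid a(v)=b(v)\}$ and
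$$q(X,Y)=\min_{y\in J(X,Y)}\bigl|(\operatorname{odd}(y-a)\cap T)\setminus(X\cup Y)\bigr|.$$

**THEOREM 4.1.** *For every finite constant-parity jump system $J$ and every box $[a,b]$,*
$$\min_{x\in[a,b],\ y\in J}\|x-y\|_1=\max_{X\cap Y=\emptyset}\{a(X)-b(Y)-\rho(X,Y)+q(X,Y)\}.\tag{4.1}$$
*Given a membership oracle and a point of $J$, a maximizing pair can be found in $O(n^5(\log\Phi(J))^2)$ time.*

When $T=\emptyset$, the term $q$ vanishes and (4.1) becomes Lovász's formula [15, Theorem 5.1] for $J$.

The maximizing pair is read off from the distance function $d(x)=\min_{y\in J}\|x-y\|_1$. By constant parity, $d(x+s)=d(x)\pm1$ for every $s\in N_1$. A point $x$ therefore divides $V$ into four classes.

| Class of $v$ | $d(x-\chi_v)-d(x)$ | $d(x+\chi_v)-d(x)$ | $\nabla d(x)(v)$ |
|---|---|---|---|
| $X_x$ | $-1$ | $+1$ | $+1$ |
| $Y_x$ | $+1$ | $-1$ | $-1$ |
| $C_x$ | $+1$ | $+1$ | $0$ |
| $D_x$ | $-1$ | $-1$ | $0$ |

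These local data give an inequality that is valid on all of $J$.

**THEOREM 4.2.** *For all $x\in\mathbb Z^V$ and $y\in J$,*
$$\langle\nabla d(x),x-y\rangle+|\operatorname{odd}(x-y)\cap D_x|\ \ge\ d(x).$$

**Algorithm BARRIER**

*Step 0:* Find $y\in J$ minimizing the $\ell_1$-distance to $[a,b]$, which is a separable-convex function. Let $x$ be the point of $[a,b]$ nearest to $y$.

*Step 1:* Compute $d(x+s)$ for all $s\in N_1$.

*Step 2:* Output $(X_x,Y_x)$.

Theorems 4.1 and 4.2, including the validity of this algorithm, are proved in Section 4.3.

### 4.2. Application to the Holes of a Jump System

Write $q_x$ for the function $q$ when $a=b=x$. It depends only on the parity class of $x$, and $0\le q_x\le n$.

**COROLLARY 4.3.** *An integer vector $x$ belongs to $J$ if and only if*
$$x(X)-x(Y)\le\rho(X,Y)-q_x(X,Y)\qquad(X\cap Y=\emptyset).\tag{4.2}$$
*Thus each parity class of $J$ is described by $3^n$ inequalities with coefficients $0,\pm1$. At most $2^{4^n}$ finite constant-parity jump systems in $\mathbb Z^V$ have the same convex hull.*

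*Proof.* The first assertion is Theorem 4.1 with $a=b=x$. Hence $J$ is determined by $\rho$ and, for each pair $(X,Y)$, the set of parity patterns of $J(X,Y)$ on $V\setminus(X\cup Y)$. These sets can be recorded with $\sum_{(X,Y)}2^{n-|X|-|Y|}=4^n$ bits. ∎

**EXAMPLE 4.4.** Let $J$ consist of the degree sequences of the spanning subgraphs of a graph $G$. Then $\rho(X,Y)=\sum_{v\in X}\deg_{G-Y}(v)$.

Let $K$ be a component of $G-(X\cup Y)$. A subgraph attaining $\rho(X,Y)$ contains all $e(K,X)$ edges between $K$ and $X$ and no edge between $K$ and $Y$. Its edges inside $K$ are arbitrary. Since $K$ is connected, the parity patterns that occur on $K$ are exactly those whose sum has the parity of $e(K,X)$.

Hence $q(X,Y)$ counts the components $K\subseteq T$ for which $a(K)+e(K,X)$ is odd. Formula (4.1) is then the deficiency form of the factor theorems of Tutte [23] and Lovász [14].

**EXAMPLE 4.5.** In general, $q$ is not a number of components. Let $J$ consist of the twelve vectors in $\{0,\pm1\}^3$ with exactly two nonzero entries. This is a constant-parity jump system with $d(\mathbf0)=2$. For $a=b=\mathbf0$, the only maximizing pair is $(\emptyset,\emptyset)$, and $q(\emptyset,\emptyset)=2$. Yet there is no set $K\subseteq V$ such that $y(K)$ is odd for all $y\in J$.

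**EXAMPLE 4.6.** Constant parity cannot be dropped. For the jump system $\{0,1,3\}$ and $a=b=2$, the two sides of (4.1) are $1$ and $0$.

Moreover, let $N$ be even and consider the box $\{0,\dots,N\}^n$. Every subset containing all its points of even sum is a jump system, since a second step from a missing point reaches a point of even sum. This gives $2^{((N+1)^n-1)/2}$ jump systems with the same convex hull.

**REMARK 4.7.** Divide the ground set of a matroid into pairs indexed by $V$. Let $J$ record, for each base, the number of its elements in each pair. Then $q_{\mathbf0}(\emptyset,\emptyset)=0$ exactly when some base is a union of pairs. Deciding this requires superpolynomially many independence queries [7]. So $q$ cannot be evaluated efficiently at every pair $(X,Y)$.

### 4.3. Proofs

#### 4.3.1. Proof of Theorem 4.2

By translation, assume $x=\mathbf0$. We omit the subscript $x$ and put $p=\nabla d(\mathbf0)$ and $\delta=d(\mathbf0)$.

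We may assume $C\ne\emptyset$. Indeed, replacing $J$ by $J\times\{0\}$ adds one coordinate to $C$ and leaves the classes of the other coordinates unchanged. Define
$$\theta(y)=-\langle p,y\rangle+|\operatorname{odd}(y)\cap D|.$$
We must show that $\theta\ge\delta$ on $J$.

**LEMMA 4.8.** *If $y\in J$ and $|\operatorname{odd}(y)\cap C|\le1$, then $\theta(y)\ge\delta$.*

*Proof.* Choose $u\in C$ with $\operatorname{odd}(y)\cap C\subseteq\{u\}$, and let $O=\operatorname{odd}(y-\chi_u)$. Obtain $w$ from $y$ by subtracting $1$ on $O\cap Y$ and adding $1$ on $O\setminus Y$. Then
$$w\equiv\chi_u,\qquad d(w)\le|O|,\qquad\langle p,w\rangle=\langle p,y\rangle+|O\cap(X\cup Y)|.$$
The function $d$ has the form (2.1), so its restriction to $E_1$ is M-convex. Since $d(\pm\chi_u)=\delta+1$, Theorem 3.1 gives
$$\delta+1\le d(w)-\langle p,w\rangle\le-\langle p,y\rangle+|O\cap D|+|O\cap C|.$$
Finally, $O\cap D=\operatorname{odd}(y)\cap D$ and $|O\cap C|\le1$. ∎

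It remains to remove the condition on $C$. Let $K$ be the set of vectors in $2\mathbb Z^V$ that vanish outside $D$. Then $K$ is a constant-parity jump system, and so is $J'=J+K$ by Theorem 2.2. Consider the separable-convex function
$$\psi(w)=-\langle p,w\rangle+\|w\|_D.$$
Since $p$ vanishes on $D$,
$$\theta(y)=\min_{w\in y+K}\psi(w).\tag{4.3}$$

Choose $y_0\in J$ with $\|y_0\|_1=\delta$. Then $\psi(y_0)\le\delta$. Also, $y_0$ vanishes on $C$, because any step from $\mathbf0$ toward $y_0$ decreases $d$.

We check that $y_0$ is a local minimizer of $\psi$ on $J'$. Let $w=y_0+s+t\in J'$ with $s,t\in N_1$.

- If both steps are in coordinates of $C$, then $\psi(w)=\psi(y_0)$.
- Otherwise, $w$ has at most one odd coordinate in $C$. Choose $y\in J$ with $w\in y+K$. Then (4.3) and Lemma 4.8 give $\psi(w)\ge\theta(y)\ge\delta\ge\psi(y_0)$.

By Theorem 2.3, $y_0$ minimizes $\psi$ on $J'$. Using (4.3) and Lemma 4.8 once more, we obtain
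$$\theta(y)\ge\psi(y_0)\ge\theta(y_0)\ge\delta\qquad(y\in J).$$
This proves Theorem 4.2. ∎

#### 4.3.2. Proof of Theorem 4.1

Fix disjoint sets $X,Y$, and put $U=V\setminus(X\cup Y)$. Let $p$ equal $1$ on $X$, $-1$ on $Y$, and $0$ on $U$.

**LEMMA 4.9.** *For every $y\in J$, there is $y'\in J(X,Y)$ with $\|y'-y\|_U\le\langle p,y'-y\rangle$.*

*Proof.* If $y\notin J(X,Y)$, then Theorem 2.3 gives $y+s+t\in J$ with $\langle p,s+t\rangle\ge1$. At most one of the two steps is in a coordinate of $U$, so $\|s+t\|_U\le\langle p,s+t\rangle$. Repeat until $J(X,Y)$ is reached, and add the inequalities. ∎

Let $x\in[a,b]$ and $y\in J$, and take $y'$ from Lemma 4.9. Then
$$\begin{aligned}\|x-y\|_1&\ge\langle p,x-y\rangle+\|x-y\|_U\\&\ge\langle p,x-y'\rangle+\|x-y'\|_U\\&\ge a(X)-b(Y)-\rho(X,Y)+q(X,Y).\end{aligned}$$
This proves "$\ge$" in (4.1).

For the converse, let $x$ be the point found in Step 0 of BARRIER, and take $(X,Y)=(X_x,Y_x)$. Since $x$ minimizes $d$ on the box, every step from $x$ that decreases $d$ leaves the box. Hence $x=a$ on $X$, $x=b$ on $Y$, and $D_x\subseteq T\setminus(X\cup Y)$. For a point $y\in J(X,Y)$ attaining $q(X,Y)$, Theorem 4.2 gives
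$$a(X)-b(Y)-\rho(X,Y)+q(X,Y)\ge\langle p,x-y\rangle+|\operatorname{odd}(x-y)\cap D_x|\ge d(x).$$
Thus (4.1) holds and the output of BARRIER is optimal. The algorithm applies Theorem 2.4 a total of $2n+1$ times. ∎

## 5. Duality and Algorithms for Convex Optimization

### 5.1. A Fenchel-Type Theorem

Let $f$ be M-convex with finite domain $J$, and let $\varphi$ be separable-convex. We consider
$$\text{(SumMin)}\qquad\text{Minimize }f(x)+\varphi(x)\quad\text{subject to }x\in J.$$
Linear prices leave a gap. For $J=\{0,2\}$, $f=0$, and $\varphi(x)=|x-1|$, the optimal value is $1$, while the ordinary Fenchel dual has value $0$.

For $\alpha,\beta\in\mathbb R^V$, we use instead the price function
$$\ell_{\alpha,\beta}(x)=\sum_{v\in V}\bigl(\alpha(v)\lceil x(v)/2\rceil+\beta(v)\lfloor x(v)/2\rfloor\bigr).$$
It charges $\alpha(v)$ and $\beta(v)$ for alternate units of coordinate $v$, and is linear when $\alpha=\beta$.

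**THEOREM 5.1.** *For an M-convex function $f$ with finite domain $J$ and a separable-convex function $\varphi$,*
$$\min_{x\in J}\{f(x)+\varphi(x)\}=\max_{\alpha,\beta\in\mathbb R^V}\Bigl[\min_{x\in J}\{f(x)-\ell_{\alpha,\beta}(x)\}+\inf_{y\in\mathbb Z^V}\{\varphi(y)+\ell_{\alpha,\beta}(y)\}\Bigr].$$
*Given the oracles and a point of $J$, a maximizer can be found in $O(n^5(\log\Phi(J))^2)$ time. This maximizer is integral if $f$ and all $\varphi_v$ are integer-valued.*

**Algorithm PRICES**

*Step 0:* Find an optimal solution $x_*$ of (SumMin).

*Step 1:* Choose $u\in V$ and compute $p=\nabla h(\chi_u)$, where $h$ is given by (2.1).

*Step 2:* For each $v$, put $g_v(j)=\varphi_v(j)+p(v)j$ and
$$m_v(j)=\begin{cases}g_v(x_*(v))&\text{if }j-x_*(v)\text{ is even},\\ \min\{g_v(x_*(v)-1),\,g_v(x_*(v)+1)\}&\text{otherwise}.\end{cases}$$

*Step 3:* Output $\alpha(v)=p(v)-m_v(1)+m_v(0)$ and $\beta(v)=2p(v)-\alpha(v)$ for $v\in V$.

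*Proof of Theorem 5.1.* Taking $x=y=x_*$ on the right proves "$\ge$". We show that the output of PRICES attains equality.

The optimal value of (SumMin) is $h(\mathbf0)$. By Corollary 3.2,
$$f(x)+\varphi(y)\ge h(x-y)\ge h(\mathbf0)+\langle p,x-y\rangle\qquad(x\in J,\ y\equiv x).\tag{5.1}$$
With $x=x_*$, this shows that $x_*(v)$ minimizes $g_v$ among the integers of its parity. By convexity, $g_v$ is nondecreasing from $x_*(v)+1$ on and nonincreasing up to $x_*(v)-1$. Hence $m_v(j)$ is the minimum of $g_v$ on $j+2\mathbb Z$, for every $j$.

Put $\mu=\sum_vm_v(0)$. Step 3 gives
$$\ell_{\alpha,\beta}(x)=\langle p,x\rangle-\sum_vm_v(x(v))+\mu.$$
Since $g_v\ge m_v$, we have $\varphi+\ell_{\alpha,\beta}\ge\mu$ everywhere. For $x\in J$, choose $y\equiv x$ with $g_v(y(v))=m_v(x(v))$ for all $v$. Then (5.1) becomes
$$f(x)-\ell_{\alpha,\beta}(x)\ge h(\mathbf0)-\mu.$$
Adding the two bounds proves optimality.

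For integral data, $2p$ is integral. Write $m_v(0)=g_v(j_0)$ and $m_v(1)=g_v(j_1)$, with $j_0$ even and $j_1$ odd. Then
$$\alpha(v)=p(v)(1-j_1+j_0)-\varphi_v(j_1)+\varphi_v(j_0)$$
is an integer, and so is $\beta(v)$. The time bound follows from Theorem 2.4 and Corollary 3.2. ∎

### 5.2. Intersection of Two Jump Systems

For two systems, a single linear price works on all parity classes at once.

**THEOREM 5.2.** *Let $f_1,f_2$ be M-convex functions with finite domains $J_1,J_2$.*

*(i) The sets $J_1$ and $J_2$ are disjoint if and only if some $p\in\{0,\pm1\}^V$ satisfies $\langle p,x\rangle<\langle p,y\rangle$ for all $x\in J_1$ and $y\in J_2$ with $x\equiv y$.*

*(ii) If $J_1\cap J_2\ne\emptyset$, then*
$$\min(f_1+f_2)=\max_{p\in\mathbb R^V}\ \min_{x\in J_1,\ y\in J_2,\ x\equiv y}\{f_1(x)+f_2(y)-\langle p,x-y\rangle\}.$$
*If $f_1$ and $f_2$ are integer-valued, then the maximum is attained by a half-integral $p$.*

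*Proof.* (i) If $p$ exists, then no point lies in both sets. Conversely, suppose that the sets are disjoint. Apply Theorem 4.2 to the constant-parity jump system $J_1-J_2$ at the origin, with $p=\nabla d(\mathbf0)$. For $x\equiv y$ the parity term vanishes, so $\langle p,y-x\rangle\ge d(\mathbf0)>0$.

(ii) Taking $x=y$ proves "$\ge$". For the converse, the function $f(z)=\min_{x-y=z}\{f_1(x)+f_2(y)\}$ is M-convex by Proposition 2.1 and Theorem 2.2. It satisfies $f(\mathbf0)=\min(f_1+f_2)$. Apply Corollary 3.3 at the origin. ∎

### 5.3. A Fixed-Parameter Algorithm for Coupled Problems

For $i=1,\dots,m$, let $f_i$ be an M-convex function with finite domain $J_i\subseteq\mathbb Z^{V_i}$, and let $\varphi_i$ be separable-convex. Assume that these functions are integer-valued. Let $A_i$ be an integer $V_i\times k$ matrix, and let $R\ge2$ be an integer. We consider
$$\text{(BlockMin)}\qquad\text{Minimize }\sum_{i=1}^m\{f_i(x_i)+\varphi_i(x_i-A_iz)\}\quad\text{subject to }x_i\in J_i,\ z\in\mathbb Z^k,\ \|z\|_\infty\le R.$$
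Lower and upper bounds on $x_i-A_iz$ can be imposed by adding a large penalty to $\varphi_i$. Linear costs and constraints on $z$ are represented by a block with $J_i=\{\mathbf0\}$.

We assume that an integer $W$ is given which bounds $\Phi(J_i)$, $|f_i(x)|$, and $|\varphi_i(x-A_iz-w)|$ whenever $x\in J_i$, $\|z\|_\infty\le R$, and $\|w\|_1\le2$. Let $L$ be the binary encoding length of $R$, $W$, the matrices, and one given point of each $J_i$. Below, $\kappa(k)$ denotes a computable function of $k$ alone, which may change between occurrences.

**THEOREM 5.3.** *Given membership and evaluation oracles, (BlockMin) can be solved in $\kappa(k)L^{O(1)}$ time.*

Corollary 3.2 supplies cuts only at lattice points. We therefore use the following variant of Lenstra's method [12], with central cuts in the spirit of [2]. Its proof is in Section 5.4.

**LEMMA 5.4.** *Let $S\subseteq\mathbb Z^k\cap[-R,R]^k$. Suppose that an oracle, given an integer point $w$ of this cube, either confirms $w\in S$ or returns $g\in\mathbb Z^k$ with $\langle g,w'\rangle<\langle g,w\rangle$ for all $w'\in S$. Suppose also that its answers have encoding length at most $L$. Then one can find a point of $S$, or decide that $S=\emptyset$, in $\kappa(k)(L+\log R)^{O(1)}$ time.*

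*Proof of Theorem 5.3.* Let $h_i$ be the value function of $f_i$ and $\varphi_i$. We must minimize $H(z)=\sum_ih_i(A_iz)$. Fix $u_i\in V_i$, and put
$$g_z=\sum_iA_i^{\mathsf T}\,\nabla h_i(A_iz+\chi_{u_i}).$$
Since $z'\equiv z$ implies $A_iz'\equiv A_iz$, Corollary 3.2 gives
$$H(z')\ge H(z)+\langle g_z,z'-z\rangle\qquad(z'\equiv z).$$
For $\|z\|_\infty\le R$, both $H(z)$ and the integer vector $2g_z$ are computable in time polynomial in $L$.

For $c\in\{0,1\}^k$ and $\eta\in\mathbb Z$, let
$$S=\{w\in\mathbb Z^k\mid\|c+2w\|_\infty\le R,\ H(c+2w)\le\eta\}.$$
A point $w\notin S$ is separated from $S$ either by a violated bound or by the vector $2g_{c+2w}$. So Lemma 5.4 applies. Enumerate the $2^k$ vectors $c$ and use bisection on $\eta\in[-2mW,2mW]$. This gives an optimal $z$, and Theorem 2.4 then gives the points $x_i$. ∎

**COROLLARY 5.5.** *Let the dimension $n$ be fixed. Given a membership oracle and a point of a finite constant-parity jump system $J$, the description (4.2) and the exact cardinality $|J|$ can be computed in time polynomial in $\log\Phi(J)$ and the length of that point.*

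*Proof.* Translate the given point to the origin. Fix $(X,Y)$ and $c\in\{0,1\}^V$, and define $p$ and $U$ as in Section 4.3.2. Lemma 4.9 implies
$$q_c(X,Y)-\rho(X,Y)=\min_{y\in J,\ z\in\mathbb Z^V}\{-\langle p,y\rangle+\|y-c-2z\|_U\}.$$
We may require $\|z\|_\infty\le\Phi(J)$. The right-hand side is then an instance of (BlockMin) with one block, whose matrix is diagonal with entries $2$ on $U$ and $0$ elsewhere. This yields (4.2).

Each of the $2^n$ parity classes of $J$ is now the set of points of a lattice coset in a known polytope. Barvinok's algorithm [1] counts these points in polynomial time. ∎

Theorem 5.3 has no analogue for separable-convex costs on general jump systems, even when $k=1$. For the one-dimensional systems in Example 4.6, deciding whether there is an odd point requires $N/2$ membership queries. The same example shows that Corollary 5.5 needs constant parity.

### 5.4. Proof of Lemma 5.4

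We search for a point of $S$ in a polytope $Q$, initially the cube. Put $Z=Q\cap\mathbb Z^k$, and let $r$ be the dimension of its affine hull. Linear optimization over $Z$ takes $\kappa(k)$ times polynomial time [8, 12]. The case $|Z|\le1$ is immediate, so assume $r\ge1$. Volumes are measured in the affine hull of $Z$, normalized so that its lattice of integer points has determinant $1$. The volume of $\operatorname{conv}Z$, and of every full-dimensional simplex with vertices in $Z$, lies between $1/r!$ and $(2kR)^r$.

First find affinely independent points $w_0,\dots,w_r\in Z$. They can be found one at a time, by maximizing and minimizing the linear functions that define the affine hull of the previous points. Let $\Delta$ be their simplex. While some point of $Z$ has a barycentric coordinate of absolute value at least $2$, substitute it for the corresponding vertex. Each substitution at least doubles $\operatorname{vol}\Delta$, so there are $O(k\log(kR))$ of them. At the end, all barycentric coordinates on $Z$ lie in $[-2,2]$, and hence
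$$\operatorname{vol}(\operatorname{conv}Z)\le4^rr!\operatorname{vol}\Delta.$$
Let $\Delta'$ be obtained by shrinking $\Delta$ by the factor $1/2$ about its centroid. We test whether $\Delta'$ contains an integer point.

*Case 1: $\Delta'$ contains an integer point $w$.* Query $w$. If $w\notin S$, add the valid inequality $\langle g,\cdot\rangle\le\langle g,w\rangle-1$ to $Q$ and repeat.

The translate of $\Delta'$ with centroid $w$ lies in $\Delta$. By Grünbaum's theorem [6], a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So the cut removes at least a fraction $1/(3\cdot8^rr!)$ of the volume of $\operatorname{conv}Z$. After at most $\kappa(k)\log R$ cuts, $Z$ is empty or $r$ has decreased.

*Case 2: $\Delta'$ contains no integer point.* By the flatness theorem [9], some integer linear function on the lattice of the affine hull is nonconstant and has width at most $\omega(k)$ on $\Delta'$. Here $\omega(k)$ is an explicit integer depending only on $k$. This function extends to $\mathbb Z^k$. Hence there is $c\in\mathbb Z^k$ such that the numbers $\langle c,w_j-w_0\rangle$ are not all zero and have absolute value at most $2\omega(k)$. Such a vector is found by solving at most $k$ integer programs in $k$ variables.

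By the bound on barycentric coordinates, $\langle c,\cdot\rangle$ takes at most $8k\omega(k)+1$ values on $Z$. Continue separately on each of the corresponding slices of $Q$. In each slice, $r$ is smaller.

The recursion has depth at most $k$ and at most $\kappa(k)$ nodes, and each node makes at most $\kappa(k)\log R$ cuts. Every cut comes from the oracle, and every slicing equation is computed from integer points of the original cube. Thus all constraints have length $\kappa(k)(L+\log R)^{O(1)}$, and the time bound follows. ∎
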